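\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\W}{\,\mathcal{W}\,}
\newcommand{\age}{\mathrm{age}}
\newcommand{\Sen}{\mathrm{Sen}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\res}{\mathrm{res}}

\title{Exact Fixed Points for Knowledge-Sharing Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study alternating-time temporal logic on finite game structures with imperfect information and synchronous perfect recall, where a coalition acts on its distributed knowledge. For until, Jiang, Zhang and Perrussel gave a necessary and a sufficient one-step condition, and the two do not match. We prove an exact least fixed-point characterization. It uses one new next-step operator, which compares how long indistinguishable histories have been waiting for the goal. Some new operator is necessary: no formula of the epistemic $\mu$-calculus with past modalities and action names expresses reachability at all histories, even for one agent with two actions. Finally, over structures with arbitrary finite sets of actions, we give a decidable criterion for an $\omega$-regular goal to have an exact one-step law with finitely many auxiliary predicates. The goal $q\vee\Diamond p$ has none.
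\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (ATL) describes what groups of agents can enforce~\cite{AHK}. Under perfect information, long-term ability is a fixed point of one-step ability: $\co{G}\varphi\U\psi$ is equivalent to $\mu Z.\,\psi\vee(\varphi\wedge\co{G}\X Z)$. This equivalence underlies both the model checking and the axiomatization of ATL. It fails under imperfect information.

Jiang, Zhang and Perrussel~\cite{JZP} examined how much of it survives when agents have perfect recall and pool their knowledge. Write $D_G$ for distributed knowledge, $\widehat D_G$ for its dual, and $\eta$ for $\co{G}\varphi\U\psi$. Their main theorem consists of the validities
\begin{gather}
\co{G}\Box\varphi\leftrightarrow D_G\varphi\wedge\co{G}\X\co{G}\Box\varphi,\label{e:box}\\
D_G\psi\vee(D_G\varphi\wedge\co{G}\X\eta)\rightarrow\eta,\label{e:low}\\
\eta\rightarrow\widehat D_G\psi\vee(D_G\varphi\wedge\co{G}\X\eta),\label{e:up}
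\end{gather}
together with the instances of the last two for $\Diamond$. A gap remains when the coalition does not know whether $\psi$ holds. Existing exact methods keep track of the obligations created at one chosen stage, inside an automaton or in a modified model~\cite{DEG,BDE}. Existing impossibility results concern fixed-point logics without past modalities~\cite{BJ,DMP}.

We prove three results in the semantics of~\cite{JZP}. First, we close the gap (Theorem~\ref{t:main}):
\[
\models\co{G}\varphi\U\psi\leftrightarrow D_G\,\mu Z.\bigl(\psi\vee(\varphi\wedge\co{G}\X_\psi Z)\bigr).
\]
The operator $\co{G}\X_\psi$ asks for one move that works on the indistinguishable histories which have waited for $\psi$ at least as long as the current one. A single fixed point serves all stages, and the model is unchanged. Second, the standard operators cannot achieve this, even with past modalities and arbitrarily nested fixed points (Theorem~\ref{t:no}). Third, we determine which $\omega$-regular goals have an exact one-step law when arbitrary one-step operators and finitely many auxiliary predicates are allowed (Theorem~\ref{t:all}).

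Section 2 illustrates the gap. Section 3 presents the framework and the new operator. Sections 4, 5 and 6 prove the three theorems. Section 7 compares them with earlier work, and Section 8 concludes.

\section{A Motivating Example}

\begin{example}
There is one agent with one action. The transitions are $u_0\to u_1\to u_2\to u_2$ and $v_0\to v_1\to v_2\to v_2$, and the agent sees only the index of a state. In the model $M_1$, the atom $p$ holds at $u_2$ and $v_0$. In $M_2$ it holds at $u_2$ and $u_0$.
\end{example}

At $u_0$ and $v_0$, the formula $\co{1}\Diamond p$ is true in $M_1$ and false in $M_2$. After the first step the models agree, so each formula $\co{1}\X\chi$ of ATL has the same value at $u_0$ and $v_0$ in both. Hence no combination of such formulas and $p$, by Boolean connectives and knowledge, separates $v_0$ in $M_1$ from $u_0$ in $M_2$. Rearranging the knowledge operators in (\ref{e:low}) and (\ref{e:up}) therefore cannot close the gap.

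What the agent needs to know after the first step is which run still owes a visit to $p$. In both models it is the run that has gone longer without $p$. This holds in general: whenever an obligation was created, the histories that still owe it are those that have waited longest.

\section{The Framework}

We recall the logic of~\cite{JZP}, and add weak until and the new operator.

\subsection{Syntax}

Let $N$ be a finite set of agents. Formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\co{G}\X\varphi\mid\co{G}\varphi\U\varphi\mid\co{G}\varphi\W\varphi\mid\co{G}\X_\varphi\varphi,
\]
where $p$ is an atom and $\emptyset\ne G\subseteq N$. We write $\Diamond\varphi$ for $\top\U\varphi$, $\Box\varphi$ for $\varphi\W\bot$, and $D_G\varphi$ for $\co{G}\varphi\U\varphi$. The binders $\mu Z$ and $\nu Z$ denote least and greatest fixed points of monotone operators on sets of histories.

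\subsection{Semantics}

An \emph{imperfect information concurrent game structure} (iCGS) has finitely many states and actions, a valuation of the atoms, and an equivalence $R_i$ on states for each agent $i$. At every state each agent $i$ has a nonempty set of available actions, which is the same at $R_i$-equivalent states. A state and an available joint action determine the next state.

A \emph{history} is a finite sequence of transitions $h=w_0\xrightarrow{\alpha_1}\cdots\xrightarrow{\alpha_n}w_n$. Its \emph{stage} is $|h|=n$. Two histories are related by $\approx_G$ if they have the same stage and, for each $i\in G$, corresponding states are $R_i$-equivalent and corresponding actions of $i$ are equal. The classes $[h]_G$ are the \emph{information sets} of $G$. They are finite.

A \emph{move} $\alpha$ at an information set $I$ selects an available action for each member of $G$. For $S\subseteq I$, let $S\cdot\alpha$ be the set of one-step extensions of members of $S$ in which $G$ plays $\alpha$. By perfect recall, $I\cdot\alpha$ is a union of information sets. Every information set of positive stage lies in $I\cdot\alpha$ for exactly one pair $(I,\alpha)$.

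A \emph{strategy} $F$ assigns a move to every information set. An \emph{outcome} of $F$ from $I$ is an infinite path that extends a member of $I$ and follows $F$ afterwards. The information sets \emph{reached} from $I$ are $I$ itself and, recursively, those contained in $J\cdot F(J)$ for a reached $J$. Their members are exactly the prefixes of outcomes from the stage of $I$ on.

Truth in~\cite{JZP} depends only on the history up to the current stage, so we evaluate formulas at histories and identify them with their truth sets. Atoms are read at the last state. The formula $\co{G}\gamma$ holds at $h$ if some strategy makes $\gamma$ true, from stage $|h|$, on all its outcomes from $[h]_G$. Here $\X$ and $\mathcal U$ have their usual meaning, and $\varphi\W\psi$ means that $\varphi\U\psi$ holds or $\varphi$ holds forever. In particular, $D_G\varphi$ holds at $h$ iff $\varphi$ holds throughout $[h]_G$. A formula is \emph{valid} if it holds at all histories of all iCGSs.

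\begin{definition}
The \emph{age} $\age_\psi(h)$ is the number of consecutive prefixes of $h$, counted backwards from $h$ itself, at which $\psi$ fails. The \emph{seniors} of $h$ form the set
\[
\Sen(h)=\{h'\in[h]_G:\age_\psi(h')\ge\age_\psi(h)\}.
\]
The formula $\co{G}\X_\psi\chi$ holds at $h$ iff $\chi$ holds throughout $\Sen(h)\cdot\alpha$ for some move $\alpha$ at $[h]_G$.
\end{definition}

\subsection{Properties of the New Operator}

The operator $\co{G}\X_\psi\chi$ is monotone in $\chi$. Under $D_G$ it reduces to the usual one.

\begin{proposition}\label{p:next}
The formulas $D_G\co{G}\X_\psi\chi$, $\co{G}\X\chi$ and $\co{G}\X D_G\chi$ are equivalent.
\end{proposition}

\begin{proof}
We have $\Sen(h)\subseteq[h]_G$, with equality when $h$ has least age in its information set. This gives the first equivalence. The second, already noted in~\cite{JZP}, holds because $I\cdot\alpha$ is a union of information sets. \qed
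\end{proof}

\section{The Fixed-point Characterization}

\begin{theorem}\label{t:main}
For any coalition $G$ and formulas $\varphi,\psi$, let $\Psi(Z)=\psi\vee(\varphi\wedge\co{G}\X_\psi Z)$. Then
\begin{enumerate}
\item $\models\co{G}\varphi\U\psi\leftrightarrow D_G\,\mu Z.\Psi(Z)$;
\item $\models\co{G}\varphi\W\psi\leftrightarrow D_G\,\nu Z.\Psi(Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an information set $I$ of stage $j$. Call a history $h$ with $|h|\ge j$ \emph{pending} if $\psi$ fails at its prefixes of stages $j,\dots,|h|$. Equivalently, $\age_\psi(h)>|h|-j$. For an information set $J$ of stage at least $j$, let $\Pen(J)$ be the set of its pending members. Since all members of $J$ have the same stage, we have:
\begin{enumerate}
\item[(i)] if $h\in\Pen(J)$, then $\Sen(h)\subseteq\Pen(J)$, with equality if $h$ has least age in $\Pen(J)$;
\item[(ii)] if $J'\subseteq J\cdot\alpha$, then $\Pen(J')\subseteq\Pen(J)\cdot\alpha$.
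\end{enumerate}

\emph{Left to right.} Let $F$ enforce $\varphi\W\psi$ from $I$. Let $Y$ be the union of $I$ and the sets $\Pen(J)\cdot F(J)$ for all reached $J$. Suppose that $\psi$ fails at $h\in Y$. Then $h$ is a pending prefix of an outcome, so $\varphi$ holds at $h$. Moreover, $[h]_G$ is reached, so (i) gives $\Sen(h)\cdot F([h]_G)\subseteq Y$. Consequently,
\begin{equation}\label{e:post}
h\in\Psi(\{h'\in Y:|h'|=|h|+1\})\qquad\text{for every }h\in Y.
\end{equation}
Thus $Y\subseteq\Psi(Y)$, and $I\subseteq Y\subseteq\nu Z.\Psi(Z)$.

Suppose that $F$ even enforces $\varphi\U\psi$. By (ii), $Y$ is a finitely branching forest whose roots form the finite set $I$. An infinite branch would be an outcome that stays pending forever. So $Y$ is finite by K\"onig's lemma. Downward induction on the stage, using (\ref{e:post}), gives $Y\subseteq\mu Z.\Psi(Z)$.

\emph{Right to left.} Let $Y$ be either fixed point, and suppose $I\subseteq Y$. Each $h\in Y$ at which $\psi$ fails satisfies $\varphi$ and has a move $\alpha_h$ with $\Sen(h)\cdot\alpha_h\subseteq Y$. For the least fixed point, let the \emph{rank} of a history be the ordinal at which it enters the iteration. In this case choose $\alpha_h$ so that all members of $\Sen(h)\cdot\alpha_h$ have smaller rank than $h$.

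If $\emptyset\ne\Pen(J)\subseteq Y$, pick $h_J$ of least age in $\Pen(J)$ and put $F(J)=\alpha_{h_J}$. Define $F$ arbitrarily elsewhere. For such $J$, (i) gives
\[
\Pen(J)\cdot F(J)=\Sen(h_J)\cdot\alpha_{h_J}\subseteq Y.
\]
By (ii) and induction, $\Pen(J)\subseteq Y$ for every reached $J$. So all pending prefixes of outcomes satisfy $\varphi$, and $F$ enforces $\varphi\W\psi$.

For the least fixed point, suppose that an outcome stays pending forever and passes through $J_0=I,J_1,\dots$. By (ii), $h_{J_{i+1}}\in\Sen(h_{J_i})\cdot F(J_i)$ for all $i$. The ranks of the $h_{J_i}$ then decrease forever, which is impossible. Hence $F$ enforces $\varphi\U\psi$. \qed
\end{proof}

The stage $j$ occurs in the proof but not in $\Psi$. Obligations created at different stages are nested, so each nonempty one is represented by a youngest history that owes it. This is why one set of histories can record the answer for all stages at once.

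\begin{corollary}
The formulas (\ref{e:box}), (\ref{e:low}) and (\ref{e:up}) are valid.
\end{corollary}

\begin{proof}
Let $Y=\mu Z.\Psi(Z)$. By the theorem, $\eta$ is equivalent to $D_GY$ and so to $D_G(\psi\vee(\varphi\wedge\co{G}\X_\psi Y))$. By Proposition~\ref{p:next}, $D_G(\varphi\wedge\co{G}\X_\psi Y)$ is equivalent to $D_G\varphi\wedge\co{G}\X\eta$. Now (\ref{e:low}) and (\ref{e:up}) are instances of $D_GA\vee D_GB\rightarrow D_G(A\vee B)$ and $D_G(A\vee B)\rightarrow\widehat D_GA\vee D_GB$. For (\ref{e:box}), use the greatest fixed point with $\psi=\bot$. \qed
\end{proof}

\section{The Need for a New Operator}

Ages are determined by the past, so one might expect past modalities to replace $\co{G}\X_\psi$. The \emph{two-way epistemic $\mu$-calculus} has atoms, Boolean connectives, arbitrarily nested fixed points of positive formulas, and the modalities $D_G$, $\co{G}\X$, $\langle\alpha\rangle$ and $\langle\alpha\rangle^-$. The last two move forward and backward along the joint action $\alpha$ in the forest of histories.

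\begin{theorem}\label{t:no}
No sentence of the two-way epistemic $\mu$-calculus is equivalent to $\co{1}\Diamond p$ at all histories of all iCGSs with one agent and two actions.
\end{theorem}

In our models the agent can eventually bring about $p$ on any half of the possible runs. We encode this choice in a binary tree on which a given sentence treats all runs alike. We then show that the sentence extracts only a bounded amount of information from that tree.

We use standard facts about parity games and automata~\cite{GTW}. In particular, regular languages of infinite trees are closed under Boolean operations, and every nonempty one contains a tree with finitely many distinct subtrees. Two-way alternating parity tree automata accept regular languages~\cite{Vardi}.

We also use that a regular tree language has the Baire property relative to every closed set of trees. This follows from~\cite{GMMS}, and can be seen directly. The pairs (node, state) from which a parity automaton accepts form a nested fixed point of a Borel monotone operator on subsets of a countable set. Argue by induction on the nesting. If the outer variables depend Baire-measurably on the tree, so do the countable approximants of a fixed point. By the countable chain condition, these stabilize at one countable ordinal outside a meagre set.

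\subsection{A Symmetric Tree}

A \emph{tree over} a nonempty finite set $\Lambda$ labels each node of $\{0,1\}^*$ with a letter of $\Lambda$ or leaves it blank. Permutations of $\Lambda$ act on trees by relabelling. The sets $U_k$ below are adapted from Carayol and L\"oding's proof that the binary tree has no definable choice function~\cite{CL}.

\begin{lemma}\label{l:tree}
Let $f$ be a function on trees over $\Lambda$ with finitely many values, each taken on a regular language. There is a tree $T$ with finitely many distinct subtrees such that its nonblank nodes form an antichain, every letter occurs in it, and $f(\sigma T)=f(T)$ for every permutation $\sigma$ of $\Lambda$.
\end{lemma}

\begin{proof}
Take the disjoint union of nondeterministic parity automata for the fibres of $f$. The \emph{type} of a tree is the set of states from which it is accepted. It determines the value of $f$, and the trees of each type form a regular language. Let $\Theta$ be the finite set of types.

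The \emph{comb} with \emph{teeth} $T_0,T_1,\dots$ is blank on $0^*$ and has the subtree $T_i$ at $0^i1$. An accepting run on a comb consists of an accepting run along $0^*$ and accepting runs on the teeth. So the type of the comb depends only on the sequence of types of its teeth, and each type arises from an $\omega$-regular set of sequences. Fix a deterministic automaton $\mathcal D$ over $\Theta$, with $r$ states, whose set of infinitely visited states determines the type of the comb.

Put $\kappa=2^{|\Theta|}$. Define sets of nodes, by recursion on word length, by
\[
U_0=\{\varepsilon\},\qquad U_k=\bigcup_{i<r}0^i1U_\kappa\ \cup\ \bigcup_{i\ge r}0^i1U_{k-1}\quad(1\le k\le\kappa).
\]
They are antichains, by induction on word length, and are infinite for $k\ge1$. Let $P_k=\Lambda^{U_k}$ be the compact space of trees whose nonblank nodes are exactly $U_k$. A \emph{condition} labels finitely many nodes of $U_k$. It \emph{forces} a type if comeagre many of its extensions in $P_k$ have that type. Let $S_k$ be the set of types forced by some condition. By the Baire property, comeagre many trees of $P_k$ have their type in $S_k$. We show that $S_\kappa$ is a singleton.

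Let $k\ge1$, and consider the bottom strongly connected components of the graph of $S_{k-1}$-transitions of $\mathcal D$. Call a word in $S_\kappa^rS_{k-1}^*$ \emph{decisive} if it leads $\mathcal D$ into such a component. There is a nonempty word $v$ over $S_{k-1}$ which, from every state, enters such a component and visits all its states. To obtain it, treat the starting states one after another.

For comeagre many trees of $P_k$, the sequence of types of the teeth lies in $S_\kappa^rS_{k-1}^\omega$ and contains $v$ infinitely often. Indeed, any condition can be extended by conditions forcing the letters of $v$ on arbitrarily late consecutive teeth. Also, since there are countably many teeth and conditions, outside a meagre set each tooth has the type forced by any condition it extends.

For such a tree the sequence has a decisive prefix, and $\mathcal D$ visits exactly the corresponding component infinitely often. So the component determines the type. Conversely, forcing the letters of a decisive word on the first teeth forces the type of its component. Hence $S_k$ consists of the types of the components reached by decisive words.

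With $S_\kappa$ fixed, this describes $S_k$ as a function of $S_{k-1}$ that does not depend on $k$. Two of $S_0,\dots,S_\kappa$ coincide, so $S_{k_0-1}=S_\kappa$ for some $1\le k_0\le\kappa$. For $k=k_0$, decisive words use the same alphabet at all positions. Any component that they reach is therefore reached by one of length exactly $r$: remove loops and then pad the word.

We claim that, for all $n$ and $k_0\le k\le\kappa$, each type in $S_k$ is forced by a condition whose nodes have depth at least $n$. This is trivial for $n=0$. For the step, take a decisive word for the type, of length $r$ if $k=k_0$. It concerns only teeth from spaces $P_{k'}$ with $k_0\le k'\le\kappa$. Force its letters at depth at least $n$ inside these teeth. The resulting condition has depth at least $n+1$.

Any two types in $S_\kappa$ are thus forced by conditions with disjoint domains. Their union forces both, so the types are equal. Hence one type is comeagre in $P_\kappa$. Each permutation of $\Lambda$ acts as a homeomorphism of $P_\kappa$. So comeagre many $T\in P_\kappa$ have the same type as every $\sigma T$, and comeagre many use every letter. The three required properties therefore define a nonempty regular language, which contains a tree with finitely many distinct subtrees. \qed
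\end{proof}

\subsection{The Counter-models}

Fix a sentence $\theta$. With one agent and actions $0,1$, we may replace $\co{1}\X\chi$ by $D_1\langle0\rangle\chi\vee D_1\langle1\rangle\chi$. Then $\theta$ is an ordinary modal $\mu$-calculus sentence. Its evaluation game has positions $(h,q)$, where $q$ ranges over a finite set $Q$ of subformulas, and priorities from a finite set $\Omega$. A player who cannot move loses. Eve wins an infinite play against Adam if the largest recurring priority is even. She wins from $(h,\theta)$ iff $\theta$ holds at $h$.

Put $E=Q\times\Omega$, and choose
\[
m>2^{|Q|2^{|E|}},\qquad \ell>2^{m|E|+1}|Q|m^2.
\]
Let $[m]=\{0,\dots,m-1\}$, and let $X$ be a set of $2m\ell$ \emph{threads}. Let $\Lambda$ consist of the subsets of $X$ of size $m\ell$. We read a blank label as $\emptyset$.

Let $T$ be a tree over $\Lambda$ with finitely many distinct subtrees, and let $a:X\to[m]$ be a surjection. We call $a^{-1}(t)$ \emph{class} $t$. The iCGS $M(T,a)$ is defined as follows.
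\begin{itemize}
\item The \emph{upper} states are the pairs $(x,j)\in X\times[m]$. Only action $0$ is available there. It leads to $(x,j+1)$, or to $(x,T)$ if $j=m-1$.
\item The \emph{lower} states are the pairs $(x,T')$ with $T'$ a subtree of $T$. Actions $0$ and $1$ keep $x$ and lead to the left and right subtree.
\item The atom $p$ holds at $(x,j)$ iff $j=a(x)$, and at $(x,T')$ iff $x$ belongs to the root label of $T'$. Other atoms are false.
\item The agent sees only $j$ at an upper state. At a lower state she sees only that it is lower.
\end{itemize}
The histories that start in $X\times\{0\}$ are closed under all modalities. We write them as $(x,j)$ and $(x,w)$, with $w\in\{0,1\}^*$. Their information sets are $X\times\{j\}$ and $X\times\{w\}$.

The lower part of the evaluation game does not depend on $a$, and makes sense for every tree $T$. Suppose that a play from an \emph{entry} $(x,\varepsilon,q)$ first returns to the upper part at $(y,m-1,q')$, and that $c$ is the largest priority seen before the return. We call $(y,q',c)$ its \emph{exit}. For $Z\subseteq X\times E$, let $g_T(Z)$ consist of the pairs $(x,q)$ such that Eve can ensure the following from $(x,\varepsilon,q)$: the play has an exit in $Z$, or it never returns and she wins it.

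The map $g_T$ is monotone, and $g_{\sigma T}(\sigma Z)=\sigma g_T(Z)$ for every permutation $\sigma$ of $X$. For fixed $Z,x,q$, the statement $(x,q)\in g_T(Z)$ expresses acceptance of $T$ by a two-way alternating parity automaton. Its states record the thread, the subformula and the largest priority so far, and nodes are marked as root, left child or right child. So Lemma~\ref{l:tree} applies to $T\mapsto g_T$. Fix the resulting tree $T$. Then $g=g_T$ commutes with all permutations of $X$.

A strategy in $M(T,a)$ selects a branch of $T$. A branch meets at most one nonblank node, and every letter lies on some branch. Hence
\begin{equation}\label{e:truth}
\co{1}\Diamond p\text{ holds at }(x,j)\quad\text{iff}\quad|\{y:a(y)<j\}|\le m\ell.
\end{equation}

For $Z\subseteq[m]\times E$, put $Z(t)=\{e:(t,e)\in Z\}$ and $Z^a=\{(x,e):e\in Z(a(x))\}$. Define
\[
\hat g_a(Z,t)=\{q:(x,q)\in g(Z^a)\},\qquad\text{where }a(x)=t.
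\]
By symmetry, this does not depend on the choice of $x$, and depends on $a$ only through the class sizes.

\begin{lemma}\label{l:sizes}
For every $s\in[m]$ there is a surjection $a$ such that all classes other than $s$ have size at most $\ell$ and, for all $Z,t,t'$,
\begin{equation}\label{e:mono}
Z(t)\subseteq Z(t')\quad\text{implies}\quad\hat g_a(Z,t)\subseteq\hat g_a(Z,t').
\end{equation}
\end{lemma}

\begin{proof}
Consider the $\ell^{m-1}$ vectors of class sizes whose entries other than the $s$-th lie in $\{1,\dots,\ell\}$. Fix $Z$, $q$ and $t\ne t'$ with $Z(t)\subseteq Z(t')$. Call a vector \emph{bad} if $q\in\hat g_a(Z,t)\setminus\hat g_a(Z,t')$ for the surjections $a$ with these sizes.

Suppose that the vector of $a$ is bad. Obtain $a'$ by moving one or more threads, among them $x$, from class $t$ to class $t'$. Then $Z^a\subseteq Z^{a'}$, so $(x,q)\in g(Z^{a'})$. Thus $q\in\hat g_{a'}(Z,t')$, and the vector of $a'$ is not bad.

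Such transfers partition our vectors into chains, each with at most one bad vector. The first vector of a chain has entry $\ell$ at $t\ne s$ or entry $1$ at $t'\ne s$. So there are at most $2\ell^{m-2}$ chains. Summing over $Z,q,t,t'$, at most $2^{m|E|+1}|Q|m^2\ell^{m-2}<\ell^{m-1}$ vectors are bad. \qed
\end{proof}

\begin{lemma}\label{l:advice}
If $a$ satisfies (\ref{e:mono}), there is a set $\mathcal C\subseteq Q\times2^E$ which, together with $\theta$ and $m$, determines the set $\{(a(x),j):\theta\text{ holds at }(x,j)\text{ in }M(T,a)\}$.
\end{lemma}

\begin{proof}
We transform the evaluation game three times, preserving Eve's winning positions in the upper part.

First, we summarize the lower part by its exits, as is done for pushdown games~\cite{Wal}. At an entry $(x,\varepsilon,q)$, Eve picks $Z$ with $(x,q)\in g(Z)$, and Adam picks $(y,q',c)\in Z$. The play passes through a position of priority $c$ and resumes at $(y,m-1,q')$. Entries and the other new positions have priority $0$.

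Given a winning strategy in the original game, Eve picks the set of all exits that it allows. Each resulting play either expands to a play of that strategy or ends with Adam unable to move. Conversely, when a winning strategy in the new game picks $Z$, she follows in the original game a strategy witnessing $(x,q)\in g(Z)$. She either wins in the lower part or returns through an exit in $Z$, which she treats as Adam's choice. Both translations preserve the largest recurring priority.

Second, we replace threads by classes, and call the result $\Gamma_a$. Its upper positions are triples $(t,j,q)$. The atom $p$ holds iff $t=j$, and knowledge moves change $t$ arbitrarily. At an entry $(t,q)$, Eve picks $Z\subseteq[m]\times E$ with $q\in\hat g_a(Z,t)$, and Adam picks an exit from $Z$. Applying $a$ to all thread names is a bisimulation from the previous game to $\Gamma_a$. Indeed, the image of a legal choice of Eve is legal by monotonicity of $g$, and a legal choice $Z$ in $\Gamma_a$ is the image of $Z^a$. The upper part of $\Gamma_a$ depends only on $\theta$ and $m$.

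Third, call $Z$ \emph{safe} if Eve wins $\Gamma_a$ from $(t,m-1,q')$ for all $(t,q',c)\in Z$. Put
\[
\mathcal C=\{(q,Z(t)):Z\text{ is safe},\ t\in[m],\ q\in\hat g_a(Z,t)\}.
\]
The game $\Gamma(\mathcal C)$ has the same upper part as $\Gamma_a$. At an entry $(t,q)$, Eve picks $C$ with $(q,C)\in\mathcal C$, and Adam picks an exit from $\{t\}\times C$. This game depends only on $\theta$, $m$ and $\mathcal C$.

A winning strategy of Eve in $\Gamma_a$ picks only safe sets. By picking $Z(t)$ in place of $Z$ she wins $\Gamma(\mathcal C)$, since this only restricts Adam.

Conversely, suppose that a winning strategy in $\Gamma(\mathcal C)$ picks $C$ at $(t,q)$. Take a safe $Z$ and $t'$ with $C=Z(t')$ and $q\in\hat g_a(Z,t')$. Let $Z^+=Z\cup(\{t\}\times C)$. Then $Z^+(t')=C\subseteq Z^+(t)$, so monotonicity and (\ref{e:mono}) give
\[
q\in\hat g_a(Z^+,t')\subseteq\hat g_a(Z^+,t).
\]
Eve may therefore pick $Z^+$ in $\Gamma_a$. If Adam answers in $\{t\}\times C$, she continues the simulation. Otherwise he answers in the safe set $Z$, and she changes permanently to a winning strategy of $\Gamma_a$. She wins in either case. \qed
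\end{proof}

\begin{proof}[of Theorem~\ref{t:no}]
For each $s\in[m]$ take $a_s$ from Lemma~\ref{l:sizes}. Its class $s$ has more than $m\ell$ threads, and the other classes together have fewer. By (\ref{e:truth}), $\co{1}\Diamond p$ holds at $(x,j)$ in $M(T,a_s)$ iff $j\le s$. This gives $m$ different sets of pairs $(a_s(x),j)$. By Lemma~\ref{l:advice}, $\theta$ gives at most $2^{|Q|2^{|E|}}<m$. So the two formulas differ in one of these models. \qed
\end{proof}

\section{General Goals}

We now ask which goals can be unfolded if any one-step operator is allowed. Let $\Sigma$ be the set of valuations of finitely many atoms, and let $L\subseteq\Sigma^\omega$ be $\omega$-regular. The \emph{trace} of a history or path is its sequence of valuations. The formula $\co{G}L$ says that $G$ can force the trace from the current stage on into $L$.

\begin{definition}
The \emph{neighbourhood} of an information set $I$ consists of the one-step extensions of its members, their traces, and the relation $\approx_G$ between them. A \emph{one-step law of width $k$} for $L$ assigns to each iCGS and coalition $G$ sets of histories $Z_1,\dots,Z_k$, where $Z_1$ is the truth set of $\co{G}L$. The restrictions of the $Z_i$ to each information set $I$ must be a function, the same in all structures, of the neighbourhood of $I$ and the restrictions of the $Z_i$ to that neighbourhood.
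\end{definition}

The function need not be monotone or computable, and the $Z_i$ need not be an extremal solution. Theorem~\ref{t:main} gives laws of width $2$ for $p\U q$ and $p\W q$.

The \emph{residual} of a finite word $u$ is $u^{-1}L=\{v:uv\in L\}$. Write $u\equiv u'$ if $wu$ and $wu'$ have the same residual for all $w\in\Sigma^*$. As $L$ has finitely many residuals, $\equiv$ is a congruence of finite index.

\begin{definition}
The goal $L$ \emph{switches} if there are words $z_0,z_1$ with distinct nonempty residuals, and four words $x_{ab}$ of the same positive length, such that $x_{ab}z_b\equiv z_a$ for all $a,b\in\{0,1\}$.
\end{definition}

\begin{theorem}\label{t:all}
An $\omega$-regular goal has a one-step law of finite width over the class of all iCGSs iff it does not switch. This is decidable from an automaton for the goal.
\end{theorem}

\begin{proof}
Let $B$ be the index of $\equiv$, and let $A^d$ be the set of classes of words of length $d$. The sets $A^d$ are the powers of one element in a computable finite monoid, so they are eventually periodic. Switching can thus be decided by a finite search.

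\emph{Suppose that $L$ does not switch.} Choose $d\ge1$ with $A^d=A^{2d}$. Then every word whose length is a positive multiple of $d$ is equivalent to one of length $d$.

For $j\le|h|$, let $\res_j(h)$ be the residual of the part of the trace of $h$ at stages $j,\dots,|h|$. For an information set $I$ of stage at least $j$, let $\Win(I,j)$ say that some strategy puts the trace from stage $j$ of every outcome from $I$ into $L$. This depends on $j$ only through the tuple $(\res_j(h))_{h\in I}$. Call $j$ \emph{live} for $I$ if no entry of this tuple is empty. If $j$ is not live, $\Win(I,j)$ is false. Strategies from distinct information sets of one stage can be combined, so
\begin{equation}\label{e:bell}
\Win(I,j)\quad\text{iff}\quad\exists\alpha\ \forall J\subseteq I\cdot\alpha\ \ \Win(J,j),
\end{equation}
where $J$ ranges over information sets.

Fix $h$ and $0\le c<d$. List the indices $j$ with $j\bmod d=c$ that are live for $[h]_G$, in increasing order. Cut the list into maximal blocks on which $\res_j(h)$ is constant. We claim that there are at most $B$ blocks.

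Otherwise, pick one index in each block. Two of them, $j<j''$, start equivalent suffixes of the trace. These have equal residuals, so some chosen $j'$ between them has a different residual. Let $z_0$ and $z_1$ be the suffixes from $j''$ and $j'$. Let $x$ and $y$ be the factors on $[j,j')$ and $[j',j'')$. Then $xz_1\equiv z_0$ and $yz_0=z_1$. Take $x_{01},x_{10},x_{00},x_{11}$ of length $d$ equivalent to $x,y,xy,yx$, respectively. These words show that $L$ switches, a contradiction.

For $1\le i\le B$, put $h$ into $Z_{c,i}$ if its $i$-th block for $c$ exists and $\Win([h]_G,j)$ holds for the first index $j$ of that block. These $dB$ sets and the traces determine every value $\Win(J,j)$. To see this, let $j$ be live for $J$. Each $h\in J$ has a block containing $j$. Let $j^*$ be the largest of the first indices of these blocks. Then $j^*$ lies in all of them, so $\Win(J,j)$ is equivalent to $\Win(J,j^*)$. The latter is recorded in some $Z_{c,i}$ at a history whose block starts at $j^*$.

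By (\ref{e:bell}), the neighbourhood of $I$ and the restrictions of the $Z_{c,i}$ to it now determine all values $\Win(I,j)$. These in turn determine $\co{G}L$ and the $Z_{c,i}$ on $I$. So we have a law of width $dB+1$.

\emph{Suppose that $L$ switches}, with words $x_{ab}$ of length $d$, and has a law of width $k$. Put $L_a=z_a^{-1}L$. By symmetry we may assume $L_0\not\subseteq L_1$. Choose ultimately periodic words $v_0\in L_0\setminus L_1$ and $v_1\in L_1$.

Let $b_0,\dots,b_{K-1}$ list the $K=\binom{2m}{m}$ vectors in $\{0,1\}^{2m}$ with $m$ ones, and let $b_K$ be the zero vector. For $1\le t\le2m$ put
\[
u_t=x_{b_0(t)b_1(t)}\,x_{b_1(t)b_2(t)}\cdots x_{b_{K-1}(t)b_K(t)}\,z_0.
\]
These words have a common length $n+1$, and we number their letters from $0$. By downward induction on $i$, the suffix of $u_t$ from position $id$ is equivalent to $z_{b_i(t)}$.

For each nonempty $\mathcal F\subseteq\{b_0,\dots,b_{K-1}\}$ we build a one-agent iCGS. It has states $(t,j)$ for $0\le j\le n$, labelled by the $j$-th letter of $u_t$. For $j<n$, the only action leads to $(t,j+1)$. At $(t,n)$ the actions are the vectors $b\in\mathcal F$, and $b$ leads into a finite lasso with one action that spells $v_{b(t)}$. The agent sees only $j$ at $(t,j)$, and the lasso states form one further equivalence class.

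Let $I_j$ be the information set of the histories from $(t,0)$ to $(t,j)$, for $1\le t\le 2m$. For $i<K$, the formula $\co{1}L$ holds on $I_{id}$ iff some $b\in\mathcal F$ satisfies $v_{b(t)}\in L_{b_i(t)}$ for all $t$. The vector $b_i$ does so. Any other $b$ has $b(t)=0$ and $b_i(t)=1$ for some $t$, and fails. So $\co{1}L$ holds on $I_{id}$ iff $b_i\in\mathcal F$.

The neighbourhoods of $I_0,\dots,I_{n-1}$ do not depend on $\mathcal F$. By applying the law backwards, the restrictions of $Z_1,\dots,Z_k$ to $I_n$ therefore determine $\mathcal F$. Hence $2^K-1\le2^{2mk}$, which is false for large $m$. \qed
\end{proof}

\begin{corollary}
For every formula $\gamma$ of linear temporal logic, $\Diamond\gamma$ and $\Box\gamma$ have one-step laws of finite width. The goal $q\vee\Diamond p$ has none.
\end{corollary}

\begin{proof}
For $\Diamond\gamma$ we always have $z^{-1}L\subseteq(xz)^{-1}L$, and for $\Box\gamma$ the reverse inclusion. In both cases, $x_{01}z_1\equiv z_0$ and $x_{10}z_0\equiv z_1$ force equal residuals. For $q\vee\Diamond p$, let $z_0$ be the letter where only $q$ holds, let $z_1$ be the letter where no atom holds, and put $x_{ab}=z_a$. The residuals are $\Sigma^\omega$ and $\Diamond p$. Appending a letter without $p$ to a nonempty word does not change its residual, so $x_{ab}z_b\equiv z_a$. \qed
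\end{proof}

Thus a suitable operator cannot be found for every goal. For $q\vee\Diamond p$, the obligations created at different stages can be exponentially many incomparable sets of histories, whereas for until they form a chain.

\section{Related Work}

The semantics and the laws (\ref{e:box})--(\ref{e:up}) are due to Jiang, Zhang and Perrussel~\cite{JZP}. Belardinelli~\cite{Bel} gives related partial characterizations in an epistemic extension of ATL.

The closest positive results concern communicating coalitions. Dima, Enea and Guelev~\cite{DEG} decide model checking with automata whose states pair a knowledge set with the subset that still owes the goal. Our pending sets are these subsets. What Theorem~\ref{t:main} adds is that ordering histories by age represents them, for all starting stages, by one predicate on histories. Bozianu, Dima and Enea~\cite{BDE} translate until into the epistemic $\mu$-calculus after modifying the model to record fulfilment.

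Guelev, Dima and Enea~\cite{GDE} use past operators to reduce until, under additional assumptions, to goals of the form $\Diamond D_G\chi$; see also~\cite{Gue}. For instance, at stage $0$ the ability to reach $p$ is the ability to reach knowledge that $p$ has occurred. Nested formulas require an equivalence at all stages. Theorem~\ref{t:no} shows that past operators do not provide one in unmodified structures.

On the negative side, Bulling and Jamroga~\cite{BJ} separate ATL with memoryless strategies from an alternating epistemic $\mu$-calculus. Dima, Maubert and Pinchinat~\cite{DMP} show that $\co{1}\Diamond p$ is not definable in the epistemic $\mu$-calculus for a synchronous blind agent with two actions. This is the nearest predecessor of Theorem~\ref{t:no}. Their calculus has no past modalities, their formulas are evaluated at the root, and their agent does not observe her own actions. Our theorem allows past modalities in the semantics of~\cite{JZP}, where own actions are remembered. Because the knowledge relations differ, neither statement is formally a special case of the other.

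Jamroga, Knapik and Kurpiewski~\cite{JKK} also modify the next-step operator. Their operator is different, and yields lower approximations of memoryless ability. Finally, Lemma~\ref{l:tree} is related to the theorem of Gurevich and Shelah~\cite{GS} that choice is not definable on the binary tree. Its proof combines the pumping idea of~\cite{CL} with Baire category.

\section{Conclusion}

For knowledge-sharing coalitions with perfect recall on finite structures, until and weak until have exact fixed-point characterizations once the next-step operator compares waiting times. Knowledge, past modalities and nested fixed points cannot replace this comparison. Among $\omega$-regular goals, exactly those that do not switch have one-step laws of finite width.

We leave two questions open. The negative half of Theorem~\ref{t:all} uses unboundedly many actions, and we have not treated a fixed set of actions there. We also do not know whether Theorem~\ref{t:main}, with fixed-point induction, extends to a complete axiomatization.

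\end{document}
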